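# Is Loudness Enough? A Two-Sided Amplitude Law for Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bradley–Terry oracle prefers $x$ to $y$ with probability $\sigma(\phi(x)-\phi(y))$. The amplitude law bounds the cost of a question about $\phi$ from below by its hardest pair of instances. When is that pair the whole difficulty? Saturation stands in the way: only near-ties are informative, and their location depends on the unknown $\phi$. We prove a converse for every question with convex accept and reject sets in a totally bounded model on a connected domain. Let $w$ be the least one-query Hellinger distance between instances with opposite answers. At error probability $\delta$ the question costs
$$(1+o(1))\,\frac{z_\delta^2}{2w^2}+\tilde O\Big(\frac{\mathcal H^2}{w}\Big)$$
comparisons as $w\to0$. Here $z_\delta$ is the normal quantile and $\mathcal H$ is the metric entropy of the model at a fixed logit resolution. The leading term is exact, and it depends on dimension, temperature and reward range only through $w$. The test does not reconstruct $\phi$, which can be arbitrarily more expensive. Convexity, connectedness, adaptivity and an entropy term are each necessary. We also obtain minimax rates for linear functionals, a converse for arbitrary questions in finite-dimensional models, and a new regime of cost $\beta^{-4/3}\varepsilon^{-2}$ for certifying stationarity.

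> *"Equally often noticed differences are equal, unless always or never noticed."*
> —A maxim of psychophysics (see Luce & Edwards, 1958)

## 1 Introduction

Preference data are often collected to settle one question. Is this policy better than that one? Does a given change still improve the objective? Under the model of Bradley & Terry (1952), the answers depend on the objective $f$ and the scale $\beta$ through the potential $\phi=\beta f$. A query $(x,y)$ returns 1 with probability
$$\sigma(\phi(x)-\phi(y)),\qquad \sigma(t)=1/(1+e^{-t}).$$

Anonymous (2026) assigned to each question an *amplitude* $a$, the least uniform change of potential that reverses its answer, and proved that $\Omega(a^{-2})$ comparisons are necessary. That paper matches the bound, up to dimension factors, for several stationarity tests. It also gives an example in which saturation makes a question of positive amplitude unanswerable. It closes by asking for a two-sided theory in a geometry weighted by the slope of the link.

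Weighting improves the lower bound at once. The converse is harder, because the weights belong to the unknown instance. Each pair of instances may be separated by some near-tie, while a near-tie of one instance is saturated for most of the others. *Can an algorithm that knows only the model do as well as one that is told the hardest pair?*

**One pair.** For convex questions it can, with the same leading constant. Finding the right comparisons has an additive price. For a $d$-dimensional model of logit range $G$, that price is polynomial in $d$ and $\log G$, although the slope of the link varies by a factor $e^{\Theta(G)}$.

- *The weighted geometry is relative error* (Section 2). On a connected domain, a change in a gap is as audible as its ratio to one plus the size of that gap.
- *The amplitude law is an equality* (Section 3). A convex question of weighted amplitude $w$ costs $(1+o(1))z_\delta^2/(2w^2)+\tilde O(\mathcal H^2/w)$ comparisons (Theorem 3.1).
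- *Without convexity, dimension multiplies* (Section 4). Every question in a $d$-dimensional model costs $O(d^2/w^2)$, plus a term polynomial in $d$ and $\log G$ (Theorem 4.1).
- *Steep objectives have their own exponent* (Section 5). We determine the cost of gradient verification at every scale when a derivative of order $p\ge3$ is Lipschitz (Theorem 5.1).

**Relation to prior work.** Two-point bounds are tight for convex families of *distributions* (Le Cam, 1973; Donoho & Liu, 1991), and for convex hypotheses in fixed Gaussian, Poisson and discrete observation schemes (Goldenshluger et al., 2015). We borrow the separating-hyperplane idea from that theory. Its hypotheses fail here: convex sets of potentials do not give convex sets of answer laws, and every fixed design can lose a factor of order $G$ (Proposition 4.2). Chernoff (1959) treats adaptive experiments for finitely many hypotheses as $\delta\to0$.

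In active preference learning, the guarantee of Zhao & Jun (2026) for a pool of pairs has a warm-up term exponential in the logit bound. Its leading term is shown to be optimal up to another such factor. Chen et al. (2025) obtain polynomial dependence on the reward range for policy optimization. Chierichetti et al. (2026) learn all choice probabilities on $N$ unstructured items with $O(N\log N/\varepsilon^2)$ queries. These works concern particular learning tasks.

Our algorithm adapts halving (Littlestone, 1988) and the practice of querying a certificate for the majority vote (Hegedűs, 1995). It uses the debiasing method of Blanchet & Glynn (2015). Unbiased gap estimation from comparisons also appears in Chayti et al. (2026).

Table 1: Costs at fixed confidence. The first two rows allow any convex, totally bounded model.

| Question | Lower bound | Upper bound |
|---|---|---|
| Convex | $(1-o(1))\frac{z_\delta^2}{2w^2}$ | $(1+o(1))\frac{z_\delta^2}{2w^2}+\tilde O(\mathcal H^2/w)$ |
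| Linear functional to error $\varepsilon$ | $\Omega(w(3\varepsilon)^{-2})$ | $O(w(\varepsilon)^{-2})+\tilde O(\mathcal H^2/w(\varepsilon))$ |
| Arbitrary, dimension $d$, range $G$ | $\Omega(w^{-2})$ | $O(d^2w^{-2}+d^3\log^2(dG))$ |
| Gradient verification, $r_*$ as in Theorem 5.1 | $\Omega(1+(\beta\varepsilon r_*)^{-2})$ | $O(1+(\beta\varepsilon r_*)^{-2})$ |

## 2 The weighted geometry

**Notation.** The items form a connected topological space $X$. A *potential* is a continuous function $\phi:X\to\mathbb R$, taken modulo constants. For a pair $v=(x,y)$ write $\phi(v)=\phi(x)-\phi(y)$, and put $\operatorname{osc}\phi=\sup_v|\phi(v)|$. A query $v$ returns a fresh $\mathrm{Bern}(\sigma(\phi(v)))$ bit.

A *model* $\mathcal F$ is a convex set of potentials that is totally bounded in $\operatorname{osc}$. Its entropy is $\mathcal H(s)=1+\ln N(s)$, where $N(s)$ is the least number of radius-$s$ balls centred in $\mathcal F$ that cover it. Constants $c,C>0$ are absolute unless stated otherwise, and $\tilde O$ hides logarithms. The number $z_\delta$ solves $\Phi(-z_\delta)=\delta$, where $\Phi$ is the standard normal distribution function.

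### 2.1 What one comparison hears

**Definition 2.1 (Weighted distance).** Put
$$\operatorname{hel}(t,t')^2=1-\sqrt{\sigma(t)\sigma(t')}-\sqrt{\sigma(-t)\sigma(-t')},\qquad h(\phi,\psi)=\sup_v\operatorname{hel}(\phi(v),\psi(v)).$$

**Proposition 2.2 (Relative error).** *For all potentials,*
$$h(\phi,\psi)\asymp\min\{1,\|\psi-\phi\|_\phi\},\qquad \|\Delta\|_\phi:=\sup_v\frac{|\Delta(v)|}{1+|\phi(v)|}.$$

The link flattens exponentially, but the distance discounts a large gap only linearly. On a connected domain a large gap is a sum of near-ties, and one of them must carry its share of any change.

### 2.2 The weighted amplitude of a question

**Definition 2.3.** A *question* $\mathcal P=(\mathcal A,\mathcal R)$ is a pair of nonempty sets of potentials. It is *convex* if both sets are convex, and it *lies in* $\mathcal F$ if both are subsets of $\mathcal F$. Its *weighted amplitude* is
$$w(\mathcal P)=\inf\{h(\phi,\psi):\phi\in\mathcal A,\ \psi\in\mathcal R\}.$$
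Its cost $Q(\mathcal P,\delta)$ is the least fixed budget of a randomized adaptive algorithm that accepts on $\mathcal A$ and rejects on $\mathcal R$, with error probability at most $\delta$ on each instance.

Thresholds on a directional derivative, or on the difference between the mean rewards of two policies, give convex questions in any model. An unknown scale preserves convexity: if $f$ ranges over a convex set and $\beta$ over a positive interval, the potentials $\beta f$ form a convex set.

**Proposition 2.4 (Two points).** *Let $\mathcal P$ be any question, and let $w=w(\mathcal P)$.*

*(a) If $w\le1/2$ and $\delta\le1/3$, then $Q(\mathcal P,\delta)\ge c\ln(1/\delta)/w^2$.*

*(b) For $\delta\in(0,1/2)$ and $\zeta\in(0,1)$ there is $w_0>0$, depending only on $\delta$ and $\zeta$, such that $Q(\mathcal P,\delta)\ge(1-\zeta)z_\delta^2/(2w^2)$ whenever $w\le w_0$.*

The amplitude $a=\frac12\inf\operatorname{osc}(\psi-\phi)$ of Anonymous (2026) satisfies $w\le a/\sqrt8$, by (A.1) below.

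## 3 The hardest pair is the whole question

**Theorem 3.1 (The two-sided amplitude law).** *Let $\mathcal P$ be a convex question lying in a model $\mathcal F$, and let $w=w(\mathcal P)>0$.*

*(a) There are absolute constants $c,C,s_0>0$ such that, for $w\le1/2$, $\delta\le1/3$ and $\mathcal H=\mathcal H(s_0)$,*
$$c\,\frac{\ln(1/\delta)}{w^2}\ \le\ Q(\mathcal P,\delta)\ \le\ C\,\frac{\ln(1/\delta)}{w^2}+C\,\frac{\mathcal H^2}{w}\ln^2\frac{\mathcal H}{w\delta}.$$
*The upper bound also holds if $w\in(0,1/2]$ is only a lower bound on $w(\mathcal P)$.*

*(b) For $\delta\in(0,1/2)$ and $\zeta\in(0,1)$ there are $s,w_0,K>0$, depending only on $\delta$ and $\zeta$, such that for $w\le w_0$ and $\mathcal H=\mathcal H(s)$,*
$$(1-\zeta)\frac{z_\delta^2}{2w^2}\ \le\ Q(\mathcal P,\delta)\ \le\ (1+\zeta)\frac{z_\delta^2}{2w^2}+K\,\frac{\mathcal H^2}{w}\ln^2\frac{\mathcal H}{w}.$$

In a fixed model, therefore, $2w^2Q/z_\delta^2\to1$ as $w\to0$, uniformly over convex questions. The model may also grow with $1/w$. In dimension $d$ and range $G$ we have $\mathcal H(s)\le1+d\ln(1+2G/s)$. At fixed $d$ the limit thus persists even for $G=\exp(w^{-1/3})$.

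The proof, in Appendix B, has three parts.

**A consensus on near-ties.** The algorithm keeps the surviving members of a coarse net of $\mathcal F$ and queries pairs on which they disagree. This produces a consensus value $m(v)$ for every pair, and a set $U$ of pairs believed to be unsaturated. The consensus need not come from any potential. Even so, connectedness implies that a potential close to $m$ on $U$ has all its near-ties in $U$. Around such a potential, $h$ is controlled by a known norm.

**Separation with a penalty.** We cannot afford to check that the truth is close to $m$ on all of $U$. Instead we add the distance from $m$ to the separation problem as a penalty. Duality gives two distributions on pairs: one measures the answer, and the other measures the penalty. Closeness is then needed only on average under these two distributions, where sampling can check it.

**Convex models hide no tall spikes.** A rare pair with an enormous gap could still corrupt an average, and a saturated comparison would not reveal the size of that gap. But if spikes of height $k$ could hide in about $k$ different places, their convex combinations would force entropy $\Omega(k)$. A third distribution therefore exposes every deviation taller than $12\mathcal H$. This is why no power of the range enters the theorem.

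The law extends to estimation. For a linear functional $\Lambda$ of the potential, put
$$w(\varepsilon)=\inf\{h(\phi,\psi):\phi,\psi\in\mathcal F,\ \Lambda\psi-\Lambda\phi\ge\varepsilon\}.$$

**Corollary 3.2 (Linear functionals).** *Suppose $\Lambda(\mathcal F)$ is an interval of finite length $\Gamma>3\varepsilon$, and $0<w(\varepsilon)\le1/2$. Estimating $\Lambda\phi$ within $\varepsilon$ with probability $2/3$ requires $c/w(3\varepsilon)^2$ comparisons. With $\mathcal H=\mathcal H(s_0)$, it can be done with*
$$\frac{C}{w(\varepsilon)^2}+\frac{\mathcal H^2}{w(\varepsilon)}\operatorname{polylog}\frac{\mathcal H\Gamma}{\varepsilon\,w(\varepsilon)}.$$

## 4 Questions without convexity

**Theorem 4.1 (Every question in a linear model).** *Let $V$ be a $d$-dimensional space of bounded potentials, and let $\mathcal F=\{\phi\in V:\operatorname{osc}\phi\le G\}$ with $G\ge2$. Every question in $\mathcal F$ with $0<w=w(\mathcal P)\le1/2$ satisfies*
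$$c/w^2\ \le\ Q(\mathcal P,1/3)\ \le\ Cd^2/w^2+Cd^3\ln^2(dG).$$

Some factor of dimension is necessary here. The next result shows this, and delimits Theorem 3.1.

**Proposition 4.2 (What cannot be dropped).** *Fix $s\in(0,1/2]$. For all $u\in(0,s]$, integers $M\ge2$ and $G\ge8$, there are questions with $w\asymp u$ and the following properties at $\delta=1/3$.*

*(i) (Convexity.) A nonconvex question has dimension $M$, entropy $\mathcal H(s)=1$ and cost $\Omega(M/w^2)$.*

*(ii) (Entropy.) A convex question has $\mathcal H(s)=O_s(G\ln(1/u))$ and cost $\Omega(G/w)$.*

*(iii) (Connectedness.) A convex question on a finite discrete set has $\mathcal H(s)=O_s(M)$ and cost $\Omega(M/w^2)$.*

*(iv) (Adaptivity.) A convex question has $\mathcal H(s)=O_s(\ln G)$, and nonadaptive algorithms need $\Omega(G/w^2)$ comparisons.*

By (ii), the second term of Theorem 3.1 cannot be reduced below order $\mathcal H/(w\ln(1/w))$. By (i), learning $\phi$ to a small multiple of $w$ has no cost bound in terms of $w$ and $\mathcal H(s)$.

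## 5 How loud is a gradient on a steep objective

Let $\mathcal F(L_1)\cap\mathcal F_p(L)$ be the class of objectives on $\mathbb R^n$ with $L_1$-Lipschitz gradient and $L$-Lipschitz $p$-th derivative. *Verification* distinguishes $\|\nabla f(0)\|\le\varepsilon$ from $\|\nabla f(0)\|\ge2\varepsilon$ at a known scale $\beta$. Anonymous (2026, Theorem 3.3(b)) proves a lower bound of order $L^{2/p}/(\beta^2\varepsilon^{2+2/p})$. The weighted amplitude supplies the missing term.

**Theorem 5.1 (Verification at every scale).** *Fix $n\ge1$ and $p\ge3$. Put $\ell=(L_1/L)^{1/(p-1)}$ and $M_3=L_1/\ell$, and suppose $\varepsilon\le L_1\ell$. Let*
$$r_*=\min\{(\varepsilon/L)^{1/p},(\beta M_3)^{-1/3}\}.$$
*For every $\beta>0$, verification with confidence $2/3$ has cost*
$$Q\asymp1+\frac1{(\beta\varepsilon r_*)^2}\asymp1+\frac{L^{2/p}}{\beta^2\varepsilon^{2+2/p}}+\frac{M_3^{2/3}}{\beta^{4/3}\varepsilon^2},$$
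*with constants depending only on $n$ and $p$.*

For $L_1=L=1$, the last term dominates throughout $\varepsilon^{-3/p}\le\beta\le\varepsilon^{-3/2}$.

Relative error also settles a question left open in Remark C.3 of that paper. There $\beta$ is known only to lie in $[\beta_{\min},\rho\beta_{\min}]$, and the test is $\varepsilon$ against $c'\varepsilon$. Must the cost diverge as $\rho\uparrow c'$, uniformly in $\beta_{\min}$?

**Corollary 5.2.** *In the setting of Anonymous (2026, Theorem 5.1), with $\rho<c'$, verification with confidence $2/3$ needs $\Omega\big((1-\rho/c')^{-2}\big)$ comparisons for every $\beta_{\min}>0$.*

The exponent matches the upper bound for large $\beta_{\min}$ in Proposition F.3 there.

## 6 Discussion and conclusion

Is loudness enough? For convex questions on connected domains it determines the leading cost exactly. The complexity of the model, and the work of finding informative comparisons, enter through a term of lower order in $1/w$.

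Two gaps remain. The additive term lies between $\mathcal H/w$ and $\mathcal H^2/w$, up to logarithms. For nonconvex binary questions in linear models, the worst-case dimension factor lies between $d$ and $d^2$. Our bounds count comparisons only: the algorithm stores a net of exponential size, and we do not claim an efficient implementation.

## Roadmap to the appendix

| Topic | Appendix | Main text |
|---|---|---|
| Relative error and two-point bounds | A | Section 2 |
| The two-sided law | B | Theorem 3.1 |
| Functionals and linear models | C | Corollary 3.2, Theorem 4.1 |
| The four examples | D | Proposition 4.2 |
| Verification | E | Section 5 |

## A Proofs for the weighted geometry

Let $\alpha(t)=\arctan e^{t/2}$, so that $(\sqrt{\sigma(t)},\sqrt{\sigma(-t)})=(\sin\alpha(t),\cos\alpha(t))$. Put
$$\lambda(t)=\frac{\alpha'(t)}{\sqrt2}=\sqrt{\frac{\sigma'(t)}8}=\frac1{\sqrt{32}\cosh(t/2)}.$$
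Then $\lambda$ is even, $|(\ln\lambda)'|\le1/2$ and $\lambda(t)\le e^{-|t|/2}/\sqrt8$. With $I=|\int_t^{t'}\lambda|$ we have $\operatorname{hel}(t,t')=\sqrt2\sin(I/\sqrt2)$. Hence
$$\tfrac2\pi I\le\operatorname{hel}(t,t')\le I,\qquad \operatorname{hel}(t,t')=I+O(I^3).\tag{A.1}$$

### A.1 Proof of Proposition 2.2

By the intermediate value theorem, the endpoints of any pair $v$ are joined by a chain of at most $1+|\phi(v)|$ pairs, each with $|\phi|\le1$. Summing along the chain gives, for every $\Delta$,
$$\|\Delta\|_\phi\le\sup_{|\phi(v)|\le1}|\Delta(v)|.\tag{A.2}$$
Let $\Delta=\psi-\phi$ and $b=\|\Delta\|_\phi$. By (A.2), some pair has $|\phi(v)|\le1$ and $|\Delta(v)|\ge\frac12\min\{1,b\}$. Then (A.1) gives $h\ge\lambda(2)\min\{1,b\}/\pi$.

For the upper bound, suppose $b\le1/2$ and let $t=\phi(v)$. Every $u$ between $\phi(v)$ and $\psi(v)$ has $|u|\ge(|t|-1)/2$. Therefore
$$|\Delta(v)|^k\lambda(u)\le Cb^k\qquad(k=1,2,3).\tag{A.3}$$
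The case $k=1$ gives $h\le Cb$. For $b>1/2$ use $h\le1$. ∎

### A.2 Proof of Proposition 2.4

**(a)** Fix $\phi\in\mathcal A$ and $\psi\in\mathcal R$ with $h=h(\phi,\psi)\le1/\sqrt2$. Include the algorithm's random seed in the transcript. Given any history, the two answer laws have Hellinger affinity at least $1-h^2$. By induction, the transcripts of length $T$ have affinity at least $(1-h^2)^T\ge e^{-2Th^2}$.

A correct test forces total variation at least $1-2\delta$, and hence affinity at most $2\sqrt{\delta(1-\delta)}$. For $\delta\le1/3$ this gives $Th^2\ge c\ln(1/\delta)$. Let $h\downarrow w$.

**(b)** Suppose the claim fails along a sequence of questions with $0<w\to0$. By adding queries, we may assume that the successful algorithms use $T=\lfloor(1-\zeta)z_\delta^2/(2w^2)\rfloor$. Choose $\phi\in\mathcal A$ and $\psi\in\mathcal R$ with $h(\phi,\psi)\le w+w^2$. Proposition 2.2 gives (A.3) with $b=O(w)$.

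For a query $v$, put $t=\phi(v)$, $\Delta=\psi(v)-t$ and $V=\sigma'(t)\Delta^2$. By (A.1) and (A.3),
$$\operatorname{hel}(t,t+\Delta)=\lambda(t)|\Delta|+O(w^2).$$
Thus $V\le\bar V:=8w^2+Cw^3$ for every query. Since $|\sigma''|\le\sigma'$, Taylor's theorem and (A.3) show that the log-likelihood ratio of the answer $B$ is
$$\Delta B-\ln\frac{1+e^{t+\Delta}}{1+e^t}=\Delta(B-\sigma(t))-\frac V2+O(w^3).$$
Under $\phi$, the first term on the right is conditionally centred. It has variance $V$ and third absolute moment at most $\sigma'(t)|\Delta|^3=O(w^3)$.

After each query, give the algorithm an extra observation, distributed as $N(0,1)$ under $\phi$ and as $N(\sqrt{\bar V-V},1)$ under $\psi$. This can only help. The total log-likelihood ratio $\mathcal L$ is now $-T\bar V/2+o(1)$ plus a martingale. The conditional variances of this martingale sum to $T\bar V\to\tau^2:=4(1-\zeta)z_\delta^2$, and its third absolute moments sum to $O(w)$.

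These conditions imply $\mathcal L\Rightarrow N(-\tau^2/2,\tau^2)$ under $\phi$, by the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1). The least possible sum of the two error probabilities is
$$\mathbb E_\phi\min\{1,e^{\mathcal L}\}\to2\Phi(-\tau/2)>2\delta,$$
a contradiction. ∎

## B Proof of the two-sided law

Proposition 2.4 gives the lower bounds. For the upper bounds, fix $\gamma\in(0,1/10]$ and a positive $w\le\min\{w(\mathcal P),\gamma/140\}$. Set
$$s=\gamma^2/12,\qquad\mathcal H=\mathcal H(s),\qquad\eta=\frac{\gamma^2w}{100\,\mathcal H}.$$
Let $\mathcal N\subset\mathcal F$ be an $s$-net of size $N(s)$. Appendix B.1 is valid for any $s\le1/12$.

### B.1 Consensus profiles

Write $\bar\psi(v)$ for $\psi(v)$ clipped to $[-21,21]$. Let $S\subset\mathcal N$ be a nonempty set of *survivors*. Among the values $\bar\psi(v)$, $\psi\in S$, let $q_-(v)$ be the $\lceil|S|/10\rceil$-th smallest and $q_+(v)$ the $\lceil|S|/10\rceil$-th largest. Call $v$ *split* if $q_+(v)-q_-(v)>4s$.

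If no pair is split, define
$$m(v)=\frac{q_-(v)+q_+(v)}2,\qquad U=\{v:|m(v)|\le20\},\qquad\|\Delta\|_m=\sup_{v\in U}\lambda(m(v))|\Delta(v)|.$$
Reversing a pair changes the sign of $m$ and preserves $U$. For each $v$, more than four fifths of the survivors *agree* with $m$, in the sense that $|\bar\psi(v)-m(v)|\le2s$.

**Lemma B.1 (No near-tie is missed).** *If a potential $\phi$ has $|\phi-m|\le1/4$ on $U$, then $U$ contains every pair with $|\phi(v)|\le19$.*

*Proof.* Join two items if their gap is less than 1 in absolute value under $\phi$ and under every survivor. Each item is joined to a whole neighbourhood of itself. The components of this graph are therefore open, so the graph is connected.

We induct on the graph distance between $x$ and $y$, where $|\phi(x,y)|\le19$. At distance at most one, $|m(x,y)|<1$.

Otherwise a shortest path has an interior vertex $z$ with $|\phi(x,z)|,|\phi(z,y)|\le19$. Indeed, if $|\phi(x,y)|\le1$, take the neighbour of $x$. If not, some interior vertex has a value between $\phi(x)$ and $\phi(y)$. By induction, $(x,z)$ and $(z,y)$ lie in $U$.

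Some survivor $\psi$ agrees with $m$ on all three pairs $(x,z)$, $(z,y)$ and $(x,y)$. Its values on the first two are not clipped. Hence $|\psi(x,y)-\phi(x,y)|\le2(1/4+2s)$, and $|m(x,y)|\le19+1/2+6s\le20$. ∎

**Lemma B.2 (The local norm).** *If $|\phi-m|\le\gamma$ on $U$ and $b=\|\psi-\phi\|_m\le\gamma/140$, then $h(\phi,\psi)\le e^\gamma b$.*

*Proof.* Put $\Delta=\psi-\phi$. By Lemma B.1, every pair with $|\phi(v)|\le1$ lies in $U$. Such a pair has $\lambda(m(v))\ge\lambda(1.1)\ge1/7$. By (A.2), $|\Delta(v)|\le7b(1+|t|)$ for all $v$, where $t=\phi(v)$.

If $|t|\le19$, then $v\in U$, and every point between $\phi(v)$ and $\psi(v)$ is within $2\gamma$ of $m(v)$. So (A.1) gives $\operatorname{hel}\le e^\gamma\lambda(m(v))|\Delta(v)|\le e^\gamma b$.

If $|t|>19$, every such point has absolute value at least $|t|/2$. Then $\operatorname{hel}\le7b(1+|t|)e^{-|t|/4}/\sqrt8\le b$. ∎

### B.2 Three distributions on pairs

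**Lemma B.3 (Separation with a penalty).** *There are finitely supported distributions $\mu,\nu$ on $U$ such that, for all $\phi\in\mathcal A$ and $\psi\in\mathcal R$,*
$$\mathbb E_\mu[\lambda(m)(\psi-\phi)]+\frac w\gamma\,\mathbb E_\nu[\phi-m]\ge(1-2\gamma)w.\tag{B.1}$$

*Proof.* We first show that
$$\|\psi-\phi\|_m+\frac w\gamma\sup_U|\phi-m|\ge e^{-\gamma}w\ge(1-\gamma)w.$$
This is immediate if $\sup_U|\phi-m|\ge\gamma$. Otherwise it follows from Lemma B.2 and $h(\phi,\psi)\ge w$.

By symmetry under reversal, the left side is the supremum over $(v,v')\in U^2$ of the payoff
$$\lambda(m(v))(\psi-\phi)(v)+\frac w\gamma(\phi-m)(v').$$
These payoffs are affine in $(\phi,\psi)$ and uniformly Lipschitz in $\operatorname{osc}$. Take a sufficiently fine finite net of $\mathcal A\times\mathcal R$, and a nearly optimal $(v,v')$ for each net point. This gives finitely many choices whose maximal payoff is everywhere at least $(1-2\gamma)w$.

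The corresponding payoff vectors form a convex set. It is disjoint from the open orthant of vectors with all coordinates below $(1-2\gamma)w$. A separating hyperplane yields a probability distribution on the finitely many choices. Its marginals $\mu,\nu$ satisfy (B.1). ∎

**Lemma B.4 (No tall hidden spikes).** *There is a finitely supported distribution $\kappa$ on $U$ such that every $\phi\in\mathcal F$ with $\sup_U|\phi-m|\ge12\mathcal H$ has*
$$\kappa\{|\phi-m|>1/2\}\ge\frac1{8\mathcal H}.$$

*Proof.* Let $k=\lfloor\log_2N(s)\rfloor+2$, so that $k\le2\mathcal H$. Let $Z$ be the set of $\psi\in\mathcal N$ with $\sup_U|\psi-m|>5k$. Every $\phi$ in the statement is within $s$ of a member of $Z$. It therefore suffices to find $\kappa$ with $\kappa\{|\psi-m|>1\}\ge1/(4k)$ for all $\psi\in Z$.

Suppose there is none. The game with payoff $\mathbf 1\{|\psi(v)-m(v)|>1\}$ has finitely many distinct rows and columns. By the minimax theorem there is a distribution on $Z$ under which
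$$\mathbb P\big(|\psi(v)-m(v)|>1\big)<\frac1{4k}\qquad\text{for every }v\in U.$$
Draw $\psi_1,\dots,\psi_{2k}$ independently from it. Choose $v_j\in U$, as a function of $\psi_j$ alone, with $|\psi_j(v_j)-m(v_j)|>5k$.

Call $(i,j)$ a conflict if $i\ne j$ and $|\psi_i(v_j)-m(v_j)|>1$. The expected number of conflicts is at most $k$. Fix a sample with at most $k$ conflicts and delete one index from each. After relabelling, the indices $1,\dots,k$ have no conflict.

For $J\subset\{2,\dots,k\}$, convexity gives
$$\psi_J=\frac1k\Big(\sum_{j\in J}\psi_j+(k-|J|)\psi_1\Big)\in\mathcal F.$$
For $j\ge2$, the quantity $|\psi_J(v_j)-m(v_j)|$ exceeds 4 if $j\in J$ and is at most 1 otherwise. Thus $\mathcal F$ contains $2^{k-1}>N(s)$ potentials at mutual distance greater than $3>2s$. This is a contradiction. ∎

### B.3 Reading a logit

Fix $g\in C^2[0,1]$ with $|g|\le22$ and $g(\sigma(t))=t$ for $|t|\le21$.

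**Lemma B.5 (Readings).** *For each integer $r\ge1$, repeated queries of a pair with logit $t$ produce a random variable $Z$ with the following properties.*

1. *$\mathbb EZ=g(\sigma(t))$ and $\mathbb E|Z|^{5/2}\le C$.*
2. *If $|t|\le21$, the standard deviation of $Z$ is at most $(r\sigma'(t))^{-1/2}+Cr^{-3/4}$.*
3. *The number of queries has a law depending only on $r$, with mean at most $r+C\sqrt r$.*

*Proof.* We use the multilevel construction of Blanchet & Glynn (2015). Let $\hat p$ be the mean of $r$ answers. For $j\ge0$, let $\xi_j$ be independent Bernoulli variables with means $\pi_j=r^{-1/2}2^{-3j/2}$. If $\xi_j=1$, form two fresh means $p',p''$ of $2^jr$ answers each. Set
$$D_j=g\Big(\frac{p'+p''}2\Big)-\frac{g(p')+g(p'')}2,\qquad Z=g(\hat p)+\sum_j\frac{\xi_jD_j}{\pi_j}.$$
Since $|D_j|\le C(p'-p'')^2$, the $j$-th summand has $L^q$ norm at most $C\pi_j^{1/q-1}/(2^jr)$ for $q\in\{2,5/2\}$. These norms sum to $O(r^{-3/4})$ for $q=2$, and to $O(1)$ for $q=5/2$.

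The expectations telescope to $g(p)$, where $p=\sigma(t)$. Taylor's theorem gives $\|g(\hat p)-g(p)\|_2\le|g'(p)|\sqrt{p(1-p)/r}+C/r$, and $g'(p)=1/\sigma'(t)$ for $|t|\le21$. Finally, the expected cost is $r+\sum_j\pi_j2^{j+1}r\le r+C\sqrt r$. ∎

### B.4 The algorithm

Let $\phi$ be the true potential, and let $\delta'\in(0,1/2)$.

**Step 1 (probes).** To *probe* $v$ is to compute an estimate $y$ of $\bar\phi(v)$ within $s$, and then to discard all survivors with $|\bar\psi(v)-y|>2s$. The clipped inverse link is Lipschitz. By Hoeffding's inequality, a probe with failure probability $\delta''$ costs $Cs^{-2}\ln(2/\delta'')$ comparisons.

Accurate probes have three properties:

- They never discard a net point within $s$ of $\phi$.
- On a split pair, they discard at least a tenth of the survivors.
- If no pair is split and $|y-m(v)|>4s$, they discard at least four fifths.

**Step 2 (the loop).** Start with $S=\mathcal N$ and repeat the following round.

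- If some pair is split, probe it.
- Otherwise form $m,U,\mu,\nu,\kappa$. Keeping them fixed, probe $\lceil\eta^{-1}\ln(20\mathcal H/\delta')\rceil$ independent pairs drawn from $(\mu+\nu+\kappa)/3$. Stop if every estimate is within $4s$ of $m$.

With accurate probes, every round but the last removes at least a tenth of $S$. So there are at most $10\mathcal H$ rounds. Abort if this number is exceeded or if $S$ becomes empty.

Choose $\delta''$ so that all probes are accurate with probability at least $1-\delta'/2$. The loop then has a fixed budget of
$$C_\gamma\frac{\mathcal H^2}w\ln^2\frac{\mathcal H}{w\delta'}.\tag{B.2}$$

**Step 3 (what stopping certifies).** Let $\mathcal B=\{v\in U:|\phi(v)-m(v)|>5s\}$. An accurate probe of a pair in $\mathcal B$ prevents stopping. If $(\mu+\nu+\kappa)(\mathcal B)>3\eta$, a round misses $\mathcal B$ with probability at most $\delta'/(20\mathcal H)$. Hence, with probability at least $1-\delta'$, the loop stops with
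$$(\mu+\nu+\kappa)(\mathcal B)\le3\eta.$$
Condition on such an outcome. Since $3\eta<1/(8\mathcal H)$, Lemma B.4 gives $\sup_U|\phi-m|<12\mathcal H$. It follows that
$$\mathbb E_\nu[\phi-m]\le5s+36\eta\mathcal H\le\gamma^2.$$
Put $\Lambda_\mu(\psi)=\mathbb E_\mu[\lambda(m)(\psi-m)]$ and $\theta=\inf_{\psi\in\mathcal R}\Lambda_\mu(\psi)$. The algorithm knows $\theta$. By (B.1),
$$\phi\in\mathcal R\ \Rightarrow\ \Lambda_\mu(\phi)\ge\theta,\qquad\phi\in\mathcal A\ \Rightarrow\ \Lambda_\mu(\phi)\le\theta-(1-3\gamma)w.\tag{B.3}$$

**Step 4 (the statistic).** Let $r=\lceil1/\gamma\rceil$. Draw $v\sim\mu$, take a fresh reading $Z$ of $v$, and set $W=\lambda(m(v))(Z-m(v))$.

Outside $\mathcal B$ the reading is unbiased. On $\mathcal B$ its bias is at most $22+20+12\mathcal H\le54\mathcal H$. Since $\lambda<1/5$,
$$|\mathbb EW-\Lambda_\mu(\phi)|\le3\eta\cdot54\mathcal H/5\le\gamma w.$$
Outside $\mathcal B$ we also have $\lambda(m)^2\le e^{5s}\sigma'(\phi)/8$. Lemma B.5 therefore gives $\mathbb E|W|^{5/2}\le C$ and
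$$\mathbb EW^2\le\frac{1+Cr^{-1/4}+Cs}{8r}+Cs^2+C\eta\le\frac{1+C\gamma^{1/4}}{8r}.\tag{B.4}$$
By (B.3), $\mathbb EW$ lies on the correct side of the threshold $\theta-(1-3\gamma)w/2$, at distance at least $(1-5\gamma)w/2$.

**Step 5 (part (a)).** Take $\gamma=1/10$ and $\delta'=\delta/2$. Replace the given $w$ by $\min\{w,1/1400\}$, which changes only absolute constants.

Compare the mean of $\lceil C/w^2\rceil$ copies of $W$ with the threshold. Abandon this trial if it uses more than twenty times its expected number of queries. By Chebyshev's and Markov's inequalities, the trial answers correctly with probability at least $3/4$. A majority of $O(\ln(1/\delta))$ trials errs with probability at most $\delta/2$. Adding (B.2) proves (a).

**Step 6 (part (b)).** Take $w=w(\mathcal P)$. Compare the mean of $k=\lceil(1+\zeta/2)z_\delta^2/(2rw^2)\rceil$ copies of $W$ with the threshold.

For fixed $\gamma$, apply the central limit theorem with the uniform $5/2$-moment bound. Subsequences on which the variance vanishes are covered by Chebyshev's inequality. By (B.4), the error probability is at most
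$$\Phi\left(-z_\delta(1-5\gamma)\sqrt{\frac{1+\zeta/2}{1+C\gamma^{1/4}}}\right)+o(1)$$
as $w\to0$, uniformly over models, questions and instances.

Choose $\gamma$ so small that the first term is below $\delta$ and $(1+\zeta/2)(1+C/\sqrt r)<1+\zeta$. Write that term as $\delta-2\delta'$. By the law of large numbers, the readings use at most $(1+\zeta)z_\delta^2/(2w^2)$ queries with probability $1-o(1)$. Abort otherwise.

For $w\le w_0(\delta,\zeta)$ the total error is at most $\delta$. Adding (B.2) proves (b). ∎

## C Functionals and linear models

### C.1 Proof of Corollary 3.2

An estimator distinguishes any two instances whose values of $\Lambda$ differ by at least $3\varepsilon$. Proposition 2.4(a), together with the need for at least one query, gives the lower bound.

For the upper bound, let $k\ge1$ and $\Lambda\psi-\Lambda\phi\ge k\varepsilon$. Apply Proposition 2.2 to $\phi$ and $\phi+(\psi-\phi)/k\in\mathcal F$. This gives $\|\psi-\phi\|_\phi\ge ck\,w(\varepsilon)$, and hence
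$$w(k\varepsilon)\ge c\min\{1,k\,w(\varepsilon)\}.$$

Put $t_j=(3/2)^j\varepsilon$, and let $J$ be the least index with $3t_J\ge\Gamma$. For $j=J,\dots,0$, maintain an interval $[b,b+3t_j]$ containing $\Lambda\phi$. Use Theorem 3.1(a), with error probability $2^{-j}/6$, to test $\Lambda\le b+t_j$ against $\Lambda\ge b+2t_j$ within $\mathcal F$. Discard the outer third that the test rules out. If one hypothesis is empty, discard its third without testing. When $\Lambda\phi$ is in the middle third, either answer is safe.

The final interval has length $2\varepsilon$, and the total error probability is at most $1/3$. The leading terms sum to at most
$$C\sum_{j\le J}\frac{j+1}{\min\{1,(3/2)^jw(\varepsilon)\}^2}\le C\big(w(\varepsilon)^{-2}+J^2\big).$$
The $J+1$ additive terms give the rest. ∎

### C.2 Proof of Theorem 4.1

The lower bound is Proposition 2.4(a). For the upper bound we may decrease $w$ so that $w\le1/1400$. Run the loop of Appendix B.4 with $s=1/(300\sqrt d)$, replacing its random pairs by the following list.

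**Step 1 (an inconsistent consensus).** Suppose no $\psi\in\mathcal F$ has $|\psi-m|\le5s$ on $U$. The set $\mathcal F$ is compact, convex and $d$-dimensional. By Helly's theorem, some $d+1$ pairs already rule out every $\psi\in\mathcal F$. Probe those pairs. With accurate probes the loop cannot stop in this round.

**Step 2 (a consistent consensus).** Otherwise fix such a $\psi$. Regard pairs as vectors in the dual of $V$, and work in the span of $U$. We use the local-search spanner of Bhaskara et al. (2023).

Choose $u_1,\dots,u_{4d}\in U$, with repetition allowed, so that $\Sigma=\sum_iu_iu_i^\top$ has determinant at least $2/3$ of the supremum. Some $i$ has $u_i^\top\Sigma^{-1}u_i\le1/4$. Replacing this $u_i$ by $v\in U$ multiplies the determinant by at least $\frac34(1+v^\top\Sigma^{-1}v)$. Hence $v^\top\Sigma^{-1}v\le1$, and
$$v=\sum_ic_i(v)u_i,\qquad c_i(v)=u_i^\top\Sigma^{-1}v,\qquad\|c(v)\|_2\le1.$$
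Probe the $u_i$. If the loop stops, then $|\phi-\psi|\le10s$ on each $u_i$. Consequently $|\phi-m|\le20s\sqrt d+5s\le1/10$ on all of $U$.

There are $O(d\ln(dG))$ rounds, each with at most $4d$ probes. At $O(d\ln(dG))$ comparisons per probe, all probes are accurate with probability at least $9/10$.

**Step 3 (the answer).** Average $k$ readings of each $u_i$, with $r=1$, and extend linearly to $U$ using $c(v)$. The errors of these averages are independent and centred, with variance at most $C/k$.

The vectors $c(v)$ lie in the unit ball of a subspace of dimension at most $d$. So the supremum of the error over $U$ has second moment at most $Cd/k$. With $k=\lceil C'd/w^2\rceil$, this supremum is at most $w$ with probability $9/10$. Markov's inequality gives a fixed budget $O(d^2/w^2)$ for the readings, at a further failure probability of $1/10$.

Return the answer of any $\phi'\in\mathcal A\cup\mathcal R$ that is within $w$ of the estimate on $U$. On the good event $\phi$ is one such potential, and any such $\phi'$ has $\|\phi'-\phi\|_m\le2w/\sqrt{32}$. Lemma B.2 with $\gamma=1/10$ gives $h(\phi,\phi')<w$, so the answer is correct. ∎

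## D Proof of Proposition 4.2

In each example the model is the convex hull of $\mathcal A\cup\mathcal R$. Success at $\delta=1/3$ forces total variation at least $1/3$ between the transcript laws of opposite instances. By Pinsker's inequality, it also forces relative entropy at least $2/9$.

For one query with logits $t$ and $t+\Delta$, Taylor's theorem gives relative entropy $\frac12\sigma'(t')\Delta^2$ for some intermediate $t'$. Let $\tau_1,\dots,\tau_M$ be tents of height one on $[0,1]$ with disjoint supports. A query touches at most two of them.

**(i)** Take $\mathcal A=\{0\}$ and $\mathcal R=\{u\tau_j:j\le M\}$. Then $w\asymp u$, and one ball of radius $s$ covers the model. By the chain rule, the relative entropies from the null to the $M$ alternatives sum to at most $Tu^2/4$. Hence $T\ge cM/u^2$.

**(ii)** Take $M=\lceil G/u\rceil$, $\mathcal A=\{0\}$ and $\mathcal R=\operatorname{conv}\{G\tau_j\}$. Every alternative has a tent of height at least $G/M$, and the uniform mixture has oscillation $G/M$. Thus $w\asymp u$.

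Couple the runs on $0$ and on $G\tau_j$ until a query touches $\tau_j$. The $M$ total variation distances then sum to at most $2T$, so $T\ge M/6$.

Rounding the tent heights down to multiples of $s/2$ partitions the model into cells of diameter at most $s$. There are at most $\binom{M+k}k$ cells, where $k=\lceil2G/s\rceil$. Hence $\mathcal H(s)=O_s(G\ln(1/u))$.

**(iii)** Let $b=2\ln(1/u)$. On items $x_1,y_1,\dots,x_M,y_M$, put
$$\phi_0(y_j)=3j(b+M),\qquad\phi_0(x_j)=\phi_0(y_j)+b,\qquad\phi_j=\phi_0+M\mathbf 1_{\{x_j\}}.$$
Take $\mathcal A=\{\phi_0\}$ and $\mathcal R=\operatorname{conv}\{\phi_1,\dots,\phi_M\}$.

Throughout the model, every pair of distinct items has a gap of fixed sign and size at least $b$. Every alternative raises some $x_j$ by at least one. By (A.1), $w\asymp e^{-b/2}=u$.

A query has a different law under $\phi_j$ than under $\phi_0$ for at most two indices $j$, each by total variation at most $e^{-b}$. Coupling gives $M/3\le2Tu^2$. The rounding argument of (ii) gives $\mathcal H(s)=O_s(M)$.

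**(iv)** Let $\tau$ be the symmetric tent of height one supported on $[0,1]$. On $[-1,1]$ put
$$\phi_{\theta,b}(x)=\theta\max\{-x,0\}+G\max\{x,0\}+b\,\tau(x),\qquad\theta\in[G,2G].$$
Accept when $b=0$ and reject when $b=u$. The entropy is $O_s(\ln G)$.

The pairs $(1,-G/\theta)$ and $(1/2,-G/(2\theta))$ are exact ties for $\phi_{\theta,0}$. Under $\phi_{\theta',u}$ their gaps are $t$ and $u+t/2$, where $t=G-\theta'G/\theta$. One of these has size at least $2u/3$. Taking $\theta'=\theta$ gives the reverse bound, so $w\asymp u$.

Now compare $\phi_{\theta,0}$ with $\phi_{\theta,u}$ on a fixed pair, for uniform $\theta$. Let $x,y\in[0,1]$.

- On $(-x,-y)$ the laws coincide.
- On $(x,y)$ the relative entropy is at most $Cu^2(x-y)^2\sigma'(G(x-y))\le Cu^2/G^2$.
- On $(x,-y)$ it is at most $Cu^2x^2\sigma'(Gx-\theta y)$. If $y\le x/4$, this is at most $Cu^2/G^2$. If $y>x/4$, its average over $\theta$ is at most $Cu^2x^2/(Gy)\le Cu^2/G$.

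For a nonadaptive algorithm, the average relative entropy of the transcript is therefore at most $CTu^2/G$. Hence $T\ge cG/u^2$. ∎

## E Proofs of the verification results

### E.1 Proof of Theorem 5.1

Constants here depend on $n$ and $p$. Put $r_p=(\varepsilon/L)^{1/p}$. The assumption $\varepsilon\le L_1\ell$ gives $\varepsilon/L_1\le r_p\le\ell$. The hard instances depend only on the first coordinate.

**Step 1 (the smoothness pair).** Compare $0$ with $2\varepsilon R\tanh(x/R)$, where $R=Cr_p$. For large $C$ both belong to the class. Their potentials differ by oscillation $O(\beta\varepsilon r_p)$, so $w\le C\beta\varepsilon r_p$. This is the pair used by Anonymous (2026).

**Step 2 (the saturation pair).** Suppose $r_*=(\beta M_3)^{-1/3}\le r_p$. Let
$$f_0'(x)=cL_1\big(\sqrt{\ell^2+x^2}-\ell\big),\qquad f_1(x)=f_0(x)+2\varepsilon x.$$
Their second derivatives are $O(cL_1)$, and their derivatives of order $p+1$ are $O(cL_1\ell^{1-p})=O(cL)$. For small $c$ they are admissible and have opposite answers.

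We have $f_0'(x)\ge cM_3\min\{|x|,\ell\}^2$. So across any interval of length $t$, the function $f_0$ rises by at least $cM_3t\min\{t,\ell\}^2$. Proposition 2.2 gives
$$w\le C\sup_{t>0}\frac{\beta\varepsilon t}{1+c\beta M_3t\min\{t,\ell\}^2}\le C\beta\varepsilon r_*,$$
by treating $t\le r_*$ and $t>r_*$ separately.

In both cases $w\le C\beta\varepsilon r_*$. Proposition 2.4(a) and $Q\ge1$ give the lower bound.

**Step 3 (the tester).** For each coordinate $i$, let $q(t)=f(te_i)$. Kolmogorov's inequality (1939) states that $\|u'\|_\infty\le C_k\|u\|_\infty^{1-1/k}\|u^{(k)}\|_\infty^{1/k}$ on $\mathbb R$. With $u=q''$ and $k=p-1$, it gives $|q'''|\le CM_3$.

Put $t_0=c\min\{r_*,1/(\beta\varepsilon)\}$. For small $c$ we have $2\beta pt_0\varepsilon\le1$, and the logits $y_j=\beta(q(jt_0)-q(-jt_0))$ satisfy
$$|y_j-2\beta jt_0q'(0)|\le1\qquad(1\le j\le p).$$
Estimate the clipped value of $y_p$ within $1/2$, and reject if the estimate exceeds 3 in absolute value. An accept instance has $|y_p|\le2$, so this step is safe. If it does not reject, then $|y_j|\le6$ for all $j$.

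By invertibility of the Vandermonde matrix there are weights $b_j$ with $2\sum_jb_jj^k=\mathbf 1\{k=1\}$ for all odd $k\le2p-1$. Taylor's theorem gives
$$\Big|\frac1{\beta t_0}\sum_jb_jy_j-q'(0)\Big|\le CLt_0^p\le\frac\varepsilon{10\sqrt n},$$
after decreasing $c$ if necessary.

By Lemma B.5 with $r=1$, averaging $O((\beta t_0\varepsilon)^{-2})$ readings of each $y_j$ estimates every partial derivative within $\varepsilon/(5\sqrt n)$. Compare the norm of the estimated gradient with $3\varepsilon/2$. Take the constants large enough that the total failure probability, including truncation of the query count, is at most $1/3$. The cost is $O(1+(\beta\varepsilon r_*)^{-2})$. ∎

### E.2 Proof of Corollary 5.2

The feasibility assumption of that setting makes $f_0(x)=c'\varepsilon x_1+\frac{L_1}2x_1^2$ an admissible reject instance at the origin, and $f_0/c'$ an admissible accept instance. Give them the scales $\beta_{\min}$ and $\rho\beta_{\min}$. Their potentials are $\phi=\beta_{\min}f_0$ and $\psi=(\rho/c')\phi$, so $\|\psi-\phi\|_\phi\le1-\rho/c'$. Propositions 2.2 and 2.4(a), with $Q\ge1$, complete the proof. ∎
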